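# Learning-Curve Tests of Feature Relevance for a Black-Box Learner: Minimax Rates under Scaling Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black-box test of feature relevance compares models trained with and without the features of interest. If the learner's regret decays like $n^{-\gamma}$ with $\gamma<1/2$, existing guarantees for $N$ observations require a risk gap of order at least $N^{-\gamma}$. We determine what is gained from the shape of the learning curve. We assume a bounded loss and a regret with bounded coefficient of variation, and we allow any known class of regret curves that halve when the training size is multiplied by a fixed constant. We give a test with finite-sample level whose detection boundary is controlled by a modulus of continuity of the class. For misclassification loss and curves bounded by $1/16$, it is optimal at every curve, up to a constant and a logarithmic factor in the sample size.

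Now let the regret follow a power law whose exponent $\gamma$ is unknown apart from a positive lower bound. Allow relative errors $n^{-\delta}$ in mean and $n^{-\nu}$ in standard deviation, with $0\le\nu<\delta$ known. For misclassification loss, the minimax boundary has order $N^{-(\gamma+\delta)/(1+2\delta-2\nu)}+N^{-1/2}$. It improves to $N^{-(\gamma+\delta)/(1+\delta-\nu)}+N^{-1/2}$ if the expected risk has bounded sensitivity to shifts of the training distribution. If this sensitivity vanishes and the fitted losses converge, our estimator of the gap matches an oracle that knows both Bayes rules whenever $2\gamma+\delta+\nu>1$. Below this threshold, uniform root-$N$ inference is impossible for misclassification and squared loss.

## I. Introduction

Deep neural networks are increasingly asked to support scientific claims, for instance that a region of an image carries information about a disease. Dai, Shen and Pan [1] turn such a claim into a test of *risk invariance*. The null hypothesis says that masking a set of features does not raise the smallest achievable risk. Their test trains a learner with and without the features and compares held-out losses.

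The obstacle is the *regret*, the amount by which a trained model misses the smallest risk. It enters the comparison as a bias, and on complex data it can decay much more slowly than $n^{-1/2}$. Yet it is often very regular, following a power law over several orders of magnitude of the training size [2], [3]. We ask whether this regularity can substitute for accuracy, and by how much. Section I-A reviews earlier work and Section I-B gives our answer.

### A. Existing methods and their limitations

Some assumption is unavoidable, since conditional independence admits no assumption-free test that is both valid and consistent [4], [5]. Model-X tests assume a known conditional distribution of the features [6]. Other black-box tests assume that the learner is accurate.

The one-split test [1] uses $n$ observations for estimation and $m$ for inference. If the difference of the two regrets is $O_p(n^{-\gamma})$, it is valid for $m=o(n^{2\gamma})$ and detects gaps of order $m^{-1/2}$. For unknown $\gamma$, its log-ratio scheme takes $m\asymp\log N$. Williamson et al. [7] obtain efficient inference when the regret is $o_p(n^{-1/2})$. For squared loss, the projected covariance measure [8] detects gaps of the order of its regression errors, under product-rate conditions.

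For related functionals, such rates cannot be improved when only the errors of fitted models are bounded [9]. Recent work on the partially linear model goes further by optimizing over the function class behind the learner [10], [11].

Extrapolating a learning curve to its limit is an old idea [12]. It has been developed for nearest-neighbor methods, whose bias expansions have known exponents [13], [14]. It is related to the generalized jackknife [15] and to subsampling with an unknown rate [16]. For neural networks, extrapolated limits are observed to be unstable [17].

**Remaining limitations.** (i) The black-box guarantees above do not cover a gap smaller than the bound on the regret. (ii) Not knowing $\gamma$ is very costly in [1]. (iii) Root-$N$ inference for a general loss requires $\gamma>1/2$. (iv) To our knowledge, learning-curve extrapolation has no optimality theory for an arbitrary learner.

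### B. Our contributions

Throughout, the loss is bounded, the regret curve has no long plateaus, and the regret has bounded coefficient of variation (Assumptions A and B).

- For (iv), we construct a test with finite-sample level for any known class of such curves. A modulus of continuity controls its power. For misclassification loss and curves bounded by $1/16$, the same modulus bounds every test, even one with unlimited refitting. The two bounds match up to a constant and a logarithmic factor in the sample size (Theorems 2 and 3).
- For (ii), a version with no unknown constants detects gaps $N^{-\min(\gamma,1/2)+o(1)}$ whenever the curves are regularly varying with index $-\gamma$ (Corollary 4).
- For (i), we find the minimax rate for misclassification loss under an approximate power law, with no logarithmic loss. For $\gamma<1/2$ it is polynomially smaller than the regret (Theorem 5).
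- For (iii), we replace the condition $2\gamma>1$ by $2\gamma+\delta+\nu>1$ for power-law learners with vanishing shift sensitivity and convergent losses. This threshold is sharp for misclassification and squared loss (Theorem 6).

Table I compares the boundaries.

**Table I.** Detectable gaps for $\gamma<1/2$ and $\nu=0$. The last three rows use Assumption B.

| Assumption on the regret | Detectable gap |
|---|---|
| $O_p(n^{-\gamma})$, $\gamma$ unknown [1] | $(\log N)^{-1/2}$ |
| $O_p(n^{-\gamma})$, $\gamma$ known [1] | just above $N^{-\gamma}$ |
| Regularly varying, unknown index $-\gamma$ | $N^{-\gamma+o(1)}$ |
| $an^{-\gamma}(1+O(n^{-\delta}))$ | $N^{-(\gamma+\delta)/(1+2\delta)}$ |
| The same, with Assumption C | $N^{-(\gamma+\delta)/(1+\delta)}+N^{-1/2}$ |

Several ideas are borrowed. Moduli of continuity come from Donoho and Liu [18], and excluding plateaus parallels the self-similarity conditions for adaptive confidence bands [19]. The exponent in the fourth row also occurs in Hall's work on the endpoint of a distribution [20]. Our extrapolation is a constrained Shanks transformation [21], analyzed by composing filters in the spirit of [22]. The lower bound combines the hiding argument of [4], secret sharing [23], and Ingster's mixture [24].

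Section II constructs the test, Section III analyzes its Type II error, and Section IV chooses the sample split under a scaling law. All proofs are in the Appendix.

## II. The proposed learning-curve test

Let $W_i=(X_i,Y_i)$, $i\le N$, be i.i.d. from $P$, and let the loss $l$ take values in $[0,1]$. For a set $\mathcal S$ of hypothesized features, put $Z=X_{\mathcal S^c}$. Let $f^*$ and $g^*$ minimize $R(f)=\mathbb E\,l(f(X),Y)$ and $R_{\mathcal S}(g)=\mathbb E\,l(g(Z),Y)$ over measurable rules. As in [1], we test
$$H_0:\Delta=0\quad\text{against}\quad H_a:\Delta>0,\qquad \Delta=R_{\mathcal S}(g^*)-R(f^*).\tag{1}$$

### A. Assumptions on the learning curve

A learner is a measurable, possibly randomized, map from training sets to prediction rules. We shuffle its input, so we may treat it as symmetric. From $n$ observations, the full learner produces $\hat f_n$ and the reduced learner produces $\hat g_n$. Define
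$$L(n)=\mathbb E R(\hat f_n),\qquad r(n)=L(n)-R(f^*),\qquad \sigma_n^2=\operatorname{Var}R(\hat f_n),$$
$$\psi_n(w)=n\big\{\mathbb E[R(\hat f_n)\mid W_1=w]-L(n)\big\}.$$
We call $L$ the learning curve and $r$ the regret curve. The same definitions apply to $\hat g_n$, and subscripts $f,g$ distinguish the two when needed. We write $\|\cdot\|$ for the $L_2$ norm.

The assumptions apply to both learners and all $n\ge1$. The integer $K\ge2$ and the number $\nu\ge0$ are known.

**Assumption A** (Curve class). The curve $r$ belongs to a known class $\mathcal C$ of nonnegative sequences, each of which satisfies
$$r(Kn)\le r(n)/2.\tag{2}$$

Condition (2) excludes long plateaus. The class is otherwise arbitrary and need not be parametric or convex.

**Assumption B** (Fluctuation). $\sigma_n\le Kn^{-\nu}r(n)$.

For $\nu=0$, this says only that the standard deviation of the regret is at most a multiple of its mean.

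**Assumption C** (Shift sensitivity). $\|\psi_n\|\le K$.

To interpret this, train on $(1+uh)P$, with $h$ bounded and centered, and evaluate under $P$. The derivative of the expected risk at $u=0$ is $\mathbb E[\psi_nh]$. Assumption C thus says that an infinitesimal shift of the training distribution changes the expected risk by at most a proportional amount. It does not require stable predictions.

Assumption C is optional. Set $\kappa=1/2$ when only A and B are imposed, and $\kappa=1$ when C is imposed too. The relevant noise level is
$$s_M(n;r)=r(n)\,n^{-\nu}(n/M)^\kappa+M^{-1/2}.\tag{3}$$

### B. Estimating the curve by repeated splitting

Draw $U$ estimation subsets of size $n$, independently and uniformly. Train on each, and compute the mean loss on the remaining $N-n$ observations. Let $\hat L(n)$ be the average of these $U$ values.

**Lemma 1.** *Suppose Assumption B holds, together with C if $\kappa=1$. If $n\le N/2$ and $U\ge(N/n)^{2\kappa}$, then*
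$$\|\hat L(n)-L(n)\|\le 3K s_N(n;r).$$

The sample contains only $N/n$ disjoint training sets, which explains the factor $(n/N)^{1/2}$. Under Assumption C, overlapping splits reduce this factor to $n/N$.

### C. The test

We keep every value of the optimal risk that is compatible with the estimated curve.

**Algorithm 1** (Learning-curve test).

*Input:* a level $\alpha$, a number of groups $G$, and a grid $\mathcal G$ of integers in $[1,M]$, where $N_0=\lfloor N/G\rfloor$, $M=N_0/(36K^2)$ and $G\ge8\log(2|\mathcal G|/\alpha)$.

1. Form $G$ disjoint groups of $N_0$ observations.
2. For each learner and each $n\in\mathcal G$, compute $\hat L(n)$ within each group, using $U=\lceil(N_0/n)^{2\kappa}\rceil$ splits. Let $\tilde L(n)$ be the median over groups.
3. For each learner, form
$$I=\big\{c:\text{ some }r'\in\mathcal C\text{ has }|\tilde L(n)-c-r'(n)|<s_M(n;r')\text{ for all }n\in\mathcal G\big\}.\tag{4}$$
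4. Reject $H_0$ if $I_f$ and $I_g$ are nonempty and $\inf I_g>\sup I_f$.

**Theorem 2** (Type I error). *Suppose Assumptions A and B hold, together with C if $\kappa=1$. With probability at least $1-\alpha$, both $R(f^*)\in I_f$ and $R_{\mathcal S}(g^*)\in I_g$. Hence Algorithm 1 has level $\alpha$.*

Theorem 2 also gives a confidence set for the irreducible loss of a single learning curve.

## III. Type II error analysis

The data give noisy access to $R(f^*)+r(n)$. A shift of the optimal risk can go unnoticed if another curve in $\mathcal C$ compensates for it. The largest such shift is the modulus
$$\omega_M(r)=\sup\big\{|t|:\text{ some }r'\in\mathcal C\text{ has }|r'(n)-r(n)-t|\le s_M(n;r)\text{ for all }n\le M\big\}.\tag{5}$$
It is nonincreasing in $M$.

An *instance* is a distribution, with features of any dimension, together with two learners that satisfy the assumptions for the chosen $\kappa$. A test may use the data and the complete description of both learners in any way. In particular, it may refit them without limit on real or synthetic data.

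Fix $\alpha\le1/4$. The *detection boundary* $\Delta_N^*(r)$ is the infimum of those $\Delta_0$ for which some test has

- level $\alpha$ at every null instance, and
- power at least $1-\alpha$ at every instance with $r_f=r_g=r$ and $\Delta>\Delta_0$.

**Theorem 3** (Detection boundary for an arbitrary curve class). *There is an absolute constant $C$ such that the following hold for $\kappa\in\{1/2,1\}$ and every class $\mathcal C$ satisfying (2). Put $N'=N/\{CK^3\log(N/\alpha)\}$.*

*(i) Run Algorithm 1 with $G=\lceil8\log(2N/\alpha)\rceil$ and all sizes $n\le M$. For any loss with values in $[0,1]$, it has power at least $1-\alpha$ at every instance with $\Delta>\omega_{N'}(r_f)+\omega_{N'}(r_g)$.*

*(ii) For binary misclassification loss, if all curves in $\mathcal C$ are bounded by $1/16$, then every $r\in\mathcal C$ satisfies*
$$\tfrac13\,\omega_{CKN}(r)\le\Delta_N^*(r)\le2\,\omega_{N'}(r).$$

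Theorem 3 reduces the testing problem to a deterministic question about sequences. The upper bound is attained at all curves by one test, whereas the lower bound permits a different test for each curve. In the worst case, the raw data and the learner's code add almost nothing to the estimated learning curve.

**Corollary 4** (Unknown rate). *If $\mathcal C$ consists of all curves satisfying (2) and $M\ge100K$, then*
$$\omega_M(r)\le5\,r\big(\lfloor M/(100K)\rfloor\big)+13M^{-1/2}.$$

This yields a replacement for the log-ratio scheme. By Potter's bounds [25, Theorem 1.5.6], a positive regularly varying sequence of index $-\gamma<0$ satisfies $r(Kn)/r(n)\le C_rK^{-\gamma/2}$ for all $n,K\ge1$. It therefore satisfies (2) for all large $K$.

Run the test of Theorem 3(i) with the class of Corollary 4, $K=\lceil\log N\rceil$, $\nu=0$ and $\kappa=1/2$. For fixed regularly varying curves of index $-\gamma$ and a bounded coefficient of variation, it has level $\alpha$ for all large $N$ and detects gaps $N^{-\min(\gamma,1/2)+o(1)}$.

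Some restriction on plateaus is necessary for this adaptation. Suppose the curves are only assumed to satisfy $r(n)\le n^{-\gamma_0}/16$. Apply Lemma B.1 with $r=r_0=0$, $t=N^{-\gamma_0}/32$ and $r_1(n)=t\,1\{n\le N\}$. It shows that under misclassification loss a gap of $t$ cannot be reliably detected, even when both learners are in fact perfect.

## IV. Sample splitting under a scaling law

### A. Optimal size of the estimation subsets

Fix $J\ge1$ and $B\ge1$, and let
$$\mathcal Q=\Big\{q\in\mathbb R^{J+1}:\ \sum_{i=0}^Jq_i=1,\ \sum_{i=0}^J|q_i|\le B\Big\}.$$
Let $\mathcal R_\delta$ be the class of curves that satisfy (2) and, for some unknown $q\in\mathcal Q$,
$$\Big|\sum_{i=0}^Jq_i\,r(2^in)\Big|\le Bn^{-\delta}r(n)\qquad\text{for all }n.\tag{6}$$

The basic example is
$$r(n)=an^{-\gamma}(1+u_n),\qquad|u_n|\le n^{-\delta}/4.\tag{7}$$
Taking $(q_0,q_1)=(-2^{-\gamma},1)/(1-2^{-\gamma})$ shows that this curve lies in $\mathcal R_\delta$ provided
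$$K\ge4^{1/\gamma},\qquad B\ge2/(1-2^{-\gamma}).\tag{8}$$
Products of such filters cancel sums of $J$ power laws, and repeated factors cancel terms such as $n^{-\gamma}\log^3n$. The exponents need not be separated.

For $0\le\nu<\delta$, define
$$k=\big\lceil N^{\kappa/(\kappa+\delta-\nu)}\big\rceil,\qquad\lambda=\frac{\kappa(\gamma+\delta)}{\kappa+\delta-\nu}.\tag{9}$$

**Theorem 5** (Minimax rate under a scaling law). *Let $\mathcal C=\mathcal R_\delta$, $0\le\nu<\delta$ and $\kappa\in\{1/2,1\}$.*

*(i) Run Algorithm 1 with $\mathcal G=\{2^jk,\,2^jKk:0\le j\le2J\}$ and $G=\lceil8\log((8J+4)/\alpha)\rceil$. For any loss with values in $[0,1]$ and $N\ge N_1$, it has power at least $1-\alpha$ at every instance with $r_f(n),r_g(n)\le An^{-\gamma}$ and*
$$\Delta\ge C_1\big(AN^{-\lambda}+N^{-1/2}\big).$$
*Here $C_1$ and $N_1$ depend only on $J,B,K,\delta,\nu,\alpha$.*

*(ii) Let $r(n)=an^{-\gamma}$ with $0<a\le1/20$, and assume (8). For misclassification loss,*
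$$\Delta_N^*(r)\ge c\big(aN^{-\lambda}+N^{-1/2}\big),$$
*where $c>0$ is absolute. For squared loss, $\Delta_N^*(r)\ge caN^{-\lambda}$ whenever $\lambda\le1/2$. Both bounds persist if $\mathcal C$ is reduced to the curves (7) with $a$ and $\gamma$ known.*

If $\gamma<1/2$, then $\lambda>\gamma$. The test then detects a gap far smaller than the regret of a model trained on all the data.

The size $k$ does not depend on $\gamma$ and is a vanishing fraction of $N$. This reverses the split in [1], where nearly all observations go to estimation. For $\kappa=1/2$, all fits together process $O(N)$ training examples, the same order as one full fit.

### B. Root-$N$ inference

For $v=(v_0,\dots,v_{2J})$, define
$$e(q,c;v)=\max_{0\le j\le J}\Big|\sum_{i=0}^Jq_iv_{i+j}-c\Big|.\tag{10}$$
Take $\kappa=1$, and compute $v_j=\hat L(2^jk)$ from the whole sample with $U=\lceil(N/k)^2\rceil$. Minimizing (10) over $q\in\mathcal Q$ and $c\in\mathbb R$ is a linear program. Let $\hat c_f$ and $\hat c_g$ be the minimizing values of $c$ for the two learners, and set $\hat\Delta=\hat c_g-\hat c_f$.

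Let $\hat\sigma^2$ be the sample variance of $l(\hat g_k(Z_i),Y_i)-l(\hat f_k(X_i),Y_i)$ on the inference subset of one split. Following [1], we guard against a vanishing variance with an independent perturbation $\rho\varepsilon$, where $\rho>0$ is fixed and $\varepsilon\sim N(0,1)$.

**Assumption D** (Convergence). As $n\to\infty$, $\|\psi_n\|\to0$ and $\eta_n\to0$, where $\eta_n=\|l(\hat f_n(X),Y)-l(f^*(X),Y)\|$ for a fresh observation $(X,Y)$.

**Theorem 6** (Threshold for oracle inference). *Suppose both learners satisfy Assumptions A–D with $\mathcal C=\mathcal R_\delta$, $0\le\nu<\delta$ and $r(n)\le An^{-\gamma}$. The instance may vary with $N$, provided these conditions hold uniformly.*

*(i) If $2\gamma+\delta+\nu>1$, then, with $D_i=l(g^*(Z_i),Y_i)-l(f^*(X_i),Y_i)$,*
$$\hat\Delta=\frac1N\sum_{i=1}^ND_i+o_p(N^{-1/2}),\qquad\frac{\sqrt N(\hat\Delta-\Delta)+\rho\varepsilon}{\sqrt{\hat\sigma^2+\rho^2}}\xrightarrow{d}N(0,1).$$
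*One may take $\rho=0$ if $\operatorname{Var}D_1$ is bounded away from zero.*

*(ii) If $2\gamma+\delta+\nu<1$ and (8) holds, then for misclassification or squared loss no estimator of $\Delta$ is uniformly root-$N$ consistent. This remains true under the restriction $\|\psi_n\|+\eta_n\le n^{-\gamma/2}$.*

In case (i), reject $H_0$ when $\sqrt N\hat\Delta+\rho\varepsilon>z_\alpha\sqrt{\hat\sigma^2+\rho^2}$, where $z_\alpha=\Phi^{-1}(1-\alpha)$. This test has asymptotic size $\alpha$. If $\Delta=h/\sqrt N$ and $\operatorname{Var}D_1\to\sigma^2$, its Type II error tends to
$$\Phi\big(z_\alpha-h/\sqrt{\sigma^2+\rho^2}\big).$$
These are the conclusions of [1], with the whole sample size $N$ in place of $m=o(n^{2\gamma})$.

### C. An example with an arbitrarily slow learner

Consider Hutter's memorization model [26]. The feature takes the value $j$ with probability $p_j\propto j^{-1/(1-\gamma)}$, where $0<\gamma<1$. The learner agrees with $f^*$ at values it has seen and pays a fixed excess loss at the others.

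The function $p(1-p)^n$ is unimodal and at most $1/n$. Comparing the sum with a Beta integral therefore gives
$$r(n)\propto\sum_jp_j(1-p_j)^n=an^{-\gamma}+O(n^{-1}).$$
The indicators of unseen values are negatively correlated, so
$$\sigma_n^2\le\sum_jp_j^2(1-p_j)^n=O(n^{-1-\gamma}).$$
Also $\|\psi_n\|^2\le n\sigma_n^2\to0$, by the proof of Lemma 1.

Thus A–D hold with $\delta=1-\gamma$, $\nu=(1-\gamma)/2$ and suitable $K,B$. The condition of Theorem 6(i) is met for every $\gamma\in(0,1)$.

## V. Conclusions

Under Assumptions A and B, a test of feature relevance can be powerful when the learner's error is large but predictable. Theorem 3 quantifies this for a general class of learning curves, and Theorems 5 and 6 give sharp answers for scaling laws.

**Strengths.** (i) The tests apply to any bounded loss and use the learner only by refitting it on subsets. (ii) They require no model for the features and adapt to the exponent of the learning curve. (iii) The lower bounds cover every procedure, whatever its computational cost.

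**Limitations.** (i) Our assumptions are stronger than the rate condition of [1], and they concern training sizes beyond $N$, which the data cannot check. (ii) The exponent $\delta$ must be supplied. By Theorem 5(ii), a test valid for a small $\delta$ pays for it even at an exact power law. (iii) The lower bounds use artificial learners, so a particular learner may permit more. (iv) The constants in Algorithm 1 are conservative, and we report no numerical study.

## Appendix A. Proofs of the upper bounds

We argue for the full learner; the reduced learner is treated identically. Write $R^*=R(f^*)$ and $l_f(w)=l(f(x),y)$.

### Proof of Lemma 1

Let $\hat f^u$ be the fit from split $u$, and let $P_u$ be the empirical distribution of its inference subset. Then
$$\hat L(n)=\bar R+\frac1U\sum_u(P_u-P)l_{\hat f^u},\qquad\bar R=\frac1U\sum_uR(\hat f^u).$$

Given the data, the terms of $\bar R$ are i.i.d. Their conditional mean is the U-statistic $H$ of order $n$ with kernel $\mathbb E[R(\hat f_n)\mid W_1,\dots,W_n]$. Hence $\|\bar R-H\|\le\sigma_nU^{-1/2}$.

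Let $\zeta_j$ be the variance of the $j$th canonical component of this kernel. Hoeffding's decomposition [27] gives
$$\sum_{j=1}^n\binom nj\zeta_j\le\sigma_n^2,\qquad\operatorname{Var}H=\sum_{j=1}^n\binom nj^2\binom Nj^{-1}\zeta_j.$$
We have $\binom nj/\binom Nj\le(n/N)^j$ and $\|\psi_n\|^2=n^2\zeta_1\le n\sigma_n^2$. Separating the term $j=1$ yields
$$\|\bar R-L(n)\|\le\sigma_nU^{-1/2}+\|\psi_n\|N^{-1/2}+\sigma_n\,n/N.\tag{11}$$

Each inference subset is independent of its own fit, so
$$\|(P_u-P)l_{\hat f^u}\|\le\{4(N-n)\}^{-1/2}\le N^{-1/2}.$$
The average over $u$ obeys the same bound.

For $\kappa=1/2$, each term of (11) is at most $\sigma_n(n/N)^{1/2}$. For $\kappa=1$, the outer terms are at most $\sigma_nn/N$ and the middle term is at most $KN^{-1/2}$. Assumption B completes the proof. ∎

### Proof of Theorem 2

Since $\kappa\ge1/2$, we have $s_M\ge6Ks_{N_0}$. By Lemma 1 and Chebyshev's inequality, a given group has $|\hat L(n)-L(n)|\ge s_M(n;r)$ with probability at most $1/4$. By Hoeffding's inequality, at least half of the groups do so with probability at most $e^{-G/8}$.

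A union bound shows that the event
$$|\tilde L(n)-R^*-r(n)|<s_M(n;r)\quad\text{for all }n\in\mathcal G\text{ and both learners}\tag{12}$$
has probability at least $1-\alpha$. On this event, each optimal risk lies in its set (4). Under $H_0$ the two sets then share a point, so the test does not reject. ∎

### Two deterministic lemmas

**Lemma A.1.** *Let $r,r'$ satisfy (2), and let $n\le M/(100K)$. Suppose that*
$$|r'(m)-r(m)-t|\le s_M(m;r)+s_M(m;r')\qquad\text{for }m\in\{n,Kn\}.$$
*Then $r'(n)\le4r(n)+12M^{-1/2}$, and*
$$|r'(n)-r(n)-t|\le5\min\{s_M(n;r),\,s_M(n;r')\}.$$

*Proof.* At both sizes, $m^{-\nu}(m/M)^\kappa\le1/10$. Subtracting the two inequalities eliminates $t$, and (2) gives
$$\tfrac12r'(n)\le r'(n)-r'(Kn)\le r(n)+\tfrac3{20}\{r(n)+r'(n)\}+4M^{-1/2}.$$
This proves the first claim, which implies $s_M(n;r)+s_M(n;r')\le5s_M(n;r)$. Exchanging $r$ with $r'$ and $t$ with $-t$ gives the other bound. ∎

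**Lemma A.2.** *For $q,q'\in\mathcal Q$ and any $c,c',v$,*
$$|c-c'|\le B\{e(q,c;v)+e(q',c';v)\}.$$

*Proof.* Let $x=\sum_{i,j}q_iq'_jv_{i+j}$. Summing first over $i$ gives $|x-c|\le B\,e(q,c;v)$. Summing first over $j$ gives $|x-c'|\le B\,e(q',c';v)$. ∎

### Proof of Theorem 3(i)

If $N'<1$, the modulus is infinite and there is nothing to prove. Otherwise $N'\le M/(100K)$, provided $C$ is large enough.

Work on the event (12). Let $c\in I$, with corresponding curve $r'$, and put $t=R^*-c$. By (4) and (12), the hypothesis of Lemma A.1 holds for every $n\le N'$. Since $5s_M\le s_{N'}$, the lemma gives $|t|\le\omega_{N'}(r)$. Applying this to both learners,
$$\inf I_g-\sup I_f\ge\Delta-\omega_{N'}(r_g)-\omega_{N'}(r_f)>0.$$
Together with Theorem 2, this also proves the upper bound in part (ii). ∎

### Proof of Corollary 4

Take $(r',t)$ as in (5), and let $n=\lfloor M/(100K)\rfloor$. By Lemma A.1,
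$$|t|\le\max\{r(n),r'(n)\}+s_M(n;r)\le5r(n)+13M^{-1/2}.\qquad∎$$

### Proof of Theorem 5(i)

Here $M\asymp N$ and $k=o(N)$, so $4^Jk\le M/(100K)$ for large $N$. By (9), $k^{-\nu}(k/N)^\kappa\asymp k^{-\delta}$.

Work on (12). Put $v_j=\tilde L(2^jk)$ and $\bar r=\max_{0\le j\le2J}r(2^jk)$. For the filter $q$ of $r$, (6) and (12) give
$$e(q,R^*;v)\lesssim k^{-\delta}\bar r+N^{-1/2}.$$
If $c\in I$ has curve $r'$ and filter $q'$, then (4) and (6) likewise give
$$e(q',c;v)\lesssim k^{-\delta}\bar r'+N^{-1/2}.$$
The grid contains both $2^jk$ and $2^jKk$, so Lemma A.1 gives $\bar r'\le4\bar r+12M^{-1/2}$. By Lemma A.2,
$$|c-R^*|\lesssim Ak^{-\gamma-\delta}+N^{-1/2}\le AN^{-\lambda}+N^{-1/2}.$$
Conclude as in Theorem 3(i). ∎

### Proof of Theorem 6(i)

Let $P_N$ be the empirical distribution of the whole sample. In the notation of the proof of Lemma 1,
$$(P_u-P)l_{\hat f^u}-(P_N-P)l_{f^*}=(P_u-P)(l_{\hat f^u}-l_{f^*})+(P_u-P_N)l_{f^*}.$$
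The terms on the right have norms at most $\sqrt2\,\eta_nN^{-1/2}$ and $\sqrt n/N$. Combining this with (11), for $n=2^jk$ we obtain
$$\|\hat L(n)-r(n)-P_Nl_{f^*}\|\lesssim k^{1-\gamma-\nu}/N+\big(\|\psi_n\|+\eta_n+\sqrt{k/N}\big)N^{-1/2}.$$

The second term is $o(N^{-1/2})$ by Assumption D. The first has order $k^{-\gamma-\delta}\asymp N^{-\lambda}$, and $\lambda>1/2$ exactly when $2\gamma+\delta+\nu>1$. By (6), the true filter $q$ therefore satisfies
$$e(q,P_Nl_{f^*};v)=o_p(N^{-1/2}).$$
The minimizer of (10) has no larger residual, so Lemma A.2 gives $\hat c_f=P_Nl_{f^*}+o_p(N^{-1/2})$. Subtracting this from the corresponding statement for $\hat c_g$ proves the expansion.

Since the loss is bounded and $\eta_k\to0$, we have $\hat\sigma^2-\operatorname{Var}D_1\to0$ in probability. Every subsequence has a further subsequence along which $\operatorname{Var}D_1$ converges. Along it, the central limit theorem for bounded triangular arrays and Slutsky's lemma give the stated limit. ∎

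## Appendix B. Proofs of the lower bounds

The main step realizes two prescribed regret curves with a single learner, on two families of distributions that $N$ observations cannot separate.

**Lemma B.1.** *There is an absolute constant $C_0$ with the following property. Put $M=C_0N$, $\epsilon=M^{-1/2}$ and $\tau_n=(n/M)^\kappa$. Let $r,r_0,r_1$ be sequences in $[0,1/16]$, let $t>0$, and suppose that for $n\le N$,*
$$r_1(n)=r_0(n)+t+e_n+b_n,\qquad0\le e_n\le4\epsilon,\qquad|b_n|\le n^{-\nu}\tau_nr_0(n),\tag{13}$$
*with $b_1=0$. Fix $h\in\{0,1\}$. For misclassification loss, there are two learners and two families $\mathcal P_0,\mathcal P_1$ of distributions such that:*

*(a) On $\mathcal P_i$, one learner has regret curve $r_i$ and the other has regret curve $r$. Both satisfy Assumption B. If $\kappa=1$, both satisfy $\|\psi_n\|\le r_0(n)$.*

*(b) $\Delta=0$ on $\mathcal P_h$, and $\Delta=t$ on the other family.*

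*(c) Some mixtures of the $N$-sample laws over the two families are within total variation distance $1/4$.*

*If all $e_n=0$, the lemma also holds for squared loss, and under either loss $\eta_n^2$ is at most four times the learner's regret curve.*

*Proof.* Take $C_0$ large enough that $\tau_N\le1/10$ and $\epsilon\le1/32$. Equation (13) at $n=1$ gives $t\le1/16$.

*Step 1 (Distributions).* The outcome and $X_{\mathcal S}$ are binary, and $Z=(T,\pi(T),V)$. Here $T$ is uniform on $[0,1]$, $V\sim N(\theta,I_p)$ is independent of everything else, and $\pi$ is a polynomial of degree at most $N$.

Cut $A_1=[0,2t)$ into an even number of equal cells. Let $\chi$ equal one on half of the cells and zero on the rest. For $T\in A_1$, let $\xi$ be a fresh fair bit under $\mathcal P_0$, and let $\xi=\chi(T)$ under $\mathcal P_1$. On $A_1$:

- If $h=1$, set $Y=X_{\mathcal S}=\xi$, and call the reduced learner *active*.
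- If $h=0$, let $X_{\mathcal S}$ be an independent fair bit, set $Y=X_{\mathcal S}+\xi\bmod2$, and call the full learner *active*.

Outside $A_1$, $X_{\mathcal S}$ is an independent fair bit. On $A_2=[1/4,1/2)$, the outcome has mean $1/2$ under $\mathcal P_0$ and $1/2-8\epsilon$ under $\mathcal P_1$. Everywhere else $Y=0$. Only $A_1$ contributes to $\Delta$, and (b) follows.

The value $\pi(0)$ is a code. It is $0$ under $\mathcal P_0$, and under $\mathcal P_1$ it is a positive integer identifying $\chi$. The other coefficients of $\pi$ are free parameters. Under $\mathcal P_0$ we take $\theta=0$.

*Step 2 (A weak signal of the family).* For $2\le n\le N$, we construct a statistic $S_n$ of $V_1,\dots,V_n$. The probability $\mu_{i,n}=\mathbb P(S_n>0)$ will be constant on $\mathcal P_i$ and satisfy
$$\mu_{1,n}-\mu_{0,n}\ge\tau_n.\tag{14}$$
We use the inequality $\Phi(4\tau)-1/2>\tau$ for $0<\tau\le1/10$.

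If $\kappa=1/2$, take $p=1$, $\theta=4\epsilon$ under $\mathcal P_1$, and $S_n=\sum_iV_i$. The difference in (14) equals $\Phi(4\tau_n)-1/2$.

If $\kappa=1$, let $\theta$ range over $\{\pm\vartheta\}^p$ under $\mathcal P_1$, where $\vartheta^2=8/(M\sqrt p)$, and take
$$S_n=\sum_{i<j}\langle V_i,V_j\rangle.$$
This is a sum over coordinates of $p$ i.i.d. terms, whose law does not depend on the signs of $\theta$. As $p\to\infty$ with $N$ fixed, their moments stay bounded. Hence $S_n/\{p\binom n2\}^{1/2}$ converges to a normal law with variance one. The limiting mean is zero under $\mathcal P_0$ and $8\binom n2^{1/2}/M\ge4\tau_n$ under $\mathcal P_1$. So (14) holds for all $2\le n\le N$ once $p$ is large.

Still for $\kappa=1$, let $S_n'$ be a copy of $S_n$ that shares only $V_1$ with it. The covariance per coordinate is at most $(n-1)^2\vartheta^2$, which tends to zero. The bivariate central limit theorem gives
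$$\operatorname{Var}\,\mathbb P(S_n>0\mid V_1)=\operatorname{Cov}\big(1\{S_n>0\},1\{S_n'>0\}\big)\to0.\tag{15}$$
Fix $p$ so large that this variance is also at most $N^{-2}$, for both families and all $2\le n\le N$.

*Step 3 (Learners).* To *degrade a rule by $d\le1/2$* means to predict $1$ on $T\in[1/2,1/2+d)$. This adds $d$ to the risk in both families.

The learner that is not active ignores its data. It predicts $X_{\mathcal S}$ on $A_1$ if $h=1$, and zero in all other cases. This rule is optimal in both families. The learner degrades it by $r(n)$.

For $n\le N$, the active learner starts from the rule that always predicts zero. It changes the prediction to one on a subinterval of $A_2$ of length $e_n/(16\epsilon)\le1/4$. It then degrades the rule by
$$d_n=r_0(n)+b_n\,\frac{1\{S_n>0\}-\mu_{0,n}}{\mu_{1,n}-\mu_{0,n}},$$
with $d_1=r_0(1)$. By (13) and (14), $0\le d_n\le2r_0(n)$.

Its regret is $d_n$ under $\mathcal P_0$ and $t+e_n+d_n$ under $\mathcal P_1$. The means are exactly $r_0(n)$ and $r_1(n)$. The standard deviation is at most $n^{-\nu}r_0(n)/2$, and (13) gives $r_1(n)\ge r_0(n)/2$. Assumption B follows. For $\kappa=1$, the choice of $p$ after (15) gives $\|\psi_n\|\le nr_0(n)/N\le r_0(n)$.

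For $n>N$, the active learner recovers $\pi$ by interpolation, almost surely. From $\pi(0)$ it reads the family $i$ and, if $i=1$, the function $\chi$. It outputs the Bayes rule degraded by $r_i(n)$, so its regret is deterministic. This proves (a).

*Step 4 (Indistinguishability).* Draw $\chi$ uniformly, and for $\kappa=1$ draw the signs of $\theta$ uniformly. Draw the $N$ nonconstant coefficients of $\pi$ as i.i.d. centered Gaussians. All these draws are independent. The two mixtures differ in four ways.

1. *The code.* The matrix $(T_i^j)_{1\le i,j\le N}$ is almost surely invertible. Given the $T_i$, the vector $(\pi(T_i))_{i\le N}$ is a nondegenerate Gaussian shifted by the code. There are finitely many codes. By dominated convergence, replacing the code by zero has total variation cost tending to zero as the coefficient variance grows.
2. *The bits on $A_1$.* Once the code is removed, the bits $\chi(T_i)$ approach independent fair bits in total variation as the number of cells grows.
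3. *The outcomes on $A_2$.* These contribute a Kullback–Leibler divergence $O(N\epsilon^2)=O(1/C_0)$.
4. *The vectors $V_i$.* For $\kappa=1/2$, their Kullback–Leibler divergence is $8N/M$. For $\kappa=1$, the chi-square divergence of their mixture is
$$\cosh(N\vartheta^2)^p-1\le\exp(32N^2/M^2)-1.$$

The last two differences cost $O(C_0^{-1/2})$ in total variation. Choose $C_0$, then the number of cells, then the coefficient variance. This proves (c).

*Step 5 (The case $e_n=0$).* Set $Y=0$ on $A_2$ as well. For squared loss, also take $A_1=[0,4t)$ and replace the constant prediction zero on $A_1$ by $1/2$. All regrets and gaps are unchanged.

Under either loss, $\eta_n^2$ is at most the probability that the fitted rule differs from the Bayes rule. For the active learner on $\mathcal P_1$ with $n\le N$, this probability is at most $4t+\mathbb Ed_n\le4r_1(n)$. In every other case it equals the regret curve, when the undegraded rule is taken as the Bayes rule. ∎

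The learners in Lemma B.1 are the same in both families, so knowing them does not help a test. By (c), a test of level $\alpha\le1/4$ has power at most $1/2$ at some member of the alternative family.

### Proof of the lower bound in Theorem 3(ii)

Use $M$ and $\epsilon$ from Lemma B.1. We first show that
$$\Delta_N^*(r)\ge\epsilon.\tag{16}$$
Let $Z=T$ be uniform on $[0,1]$, let $X_{\mathcal S}$ be an independent fair bit, and let $Y=0$ for $T\ge1/2$. For $T<1/2$, let the mean of $Y$ be $1/2$ under the null and $1/2+2\epsilon(2X_{\mathcal S}-1)$ under the alternative. The alternative has $\Delta=\epsilon$.

The full rule $X_{\mathcal S}1\{T<1/2\}$ and the reduced rule $0$ are optimal under both laws. Degrade each by $r(n)$. The two $N$-sample laws are within total variation distance $1/4$ when $C_0$ is large, which proves (16).

Now take $(r',t')$ as in the definition of $\omega_{100KM}(r)$, with $|t'|>2\epsilon$. Set
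$$(r_0,r_1,h)=\begin{cases}(r,r',1),&t'>0,\\(r',r,0),&t'<0.\end{cases}$$
Lemma A.1, applied with $100KM$ in place of $M$, gives
$$\big|r_1(n)-r_0(n)-|t'|\big|\le s_M(n;r_0)\qquad\text{for }n\le N.$$

Put $t=|t'|-2\epsilon$. Let $e_n$ be the point of $[0,4\epsilon]$ nearest to $r_1(n)-r_0(n)-t$, and let $b_n$ be the remainder. Then
$$|b_n|\le\big(n^{-\nu}\tau_nr_0(n)-\epsilon\big)_+,$$
so (13) holds and $b_1=0$.

Lemma B.1 produces two families of instances, and on the alternative family both curves equal $r$. Hence $\Delta_N^*(r)\ge|t'|-2\epsilon$. Combining this with (16),
$$\Delta_N^*(r)\ge\max\{\omega_{100KM}(r)-2\epsilon,\ \epsilon\}\ge\tfrac13\,\omega_{100KM}(r).\qquad∎$$

### Proof of Theorem 5(ii)

The term $N^{-1/2}$ follows from (16). If $\gamma+\nu>\kappa$, then $\lambda>\kappa\ge1/2$ and nothing more is needed.

Otherwise $\lambda\le\kappa\le1$. Set
$$x=M^{\kappa/(\kappa+\delta-\nu)},\qquad t=\tfrac a4\,x^{-\gamma-\delta}=\tfrac a4\,M^{-\lambda},$$
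$$r_0=r,\qquad r_1(n)=r(n)+t\,1\{n\le x\}.$$
Both curves have the form (7) and are at most $1/16$.

Take $e_n=0$ and $b_n=-t\,1\{n>x\}$. The quantity
$$n^{-\nu}\tau_nr_0(n)=aM^{-\kappa}n^{\kappa-\gamma-\nu}$$
is nondecreasing in $n$ and equals $4t$ at $n=x$. Thus (13) holds. Lemma B.1 with $h=1$ gives, for both losses,
$$\Delta_N^*(r)\ge t\ge\frac{a}{4C_0}\,N^{-\lambda}.\qquad∎$$

### Proof of Theorem 6(ii)

Here $\kappa=1$ and $\lambda<1/2$. Use the families from the preceding proof with $a=\min(1/20,4A/5)$. They satisfy Assumptions A–C, and their curves are at most $An^{-\gamma}$. By Lemma B.1, they also satisfy $\|\psi_n\|+\eta_n\le n^{-\gamma/2}$.

Their gaps are $0$ and $t\asymp N^{-\lambda}$, and $\sqrt N\,t\to\infty$. A uniformly root-$N$ consistent estimator would separate the two families with error tending to zero. This contradicts Lemma B.1(c). ∎
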